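\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Dgm}{Dgm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\bar{\mathbb{R}}}

\title{Proving the Stability of the Multiscale Clustering Filtration\\ by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of partitions of a finite set, hierarchical or not, can be summarised by the persistence diagrams of its Multiscale Clustering Filtration (MCF). Schindler and Barahona proved that these diagrams are stable in every Wasserstein distance under changes of the joint first-merge times. Their proof invokes the cellular stability theorem of Skraba and Turner, which is obtained by deforming one filtration into the other and following the persistence pairs. Here we give a self-contained proof that needs neither the deformation nor the pairing of simplices. We regard a persistence diagram as the relative position of two flags, the cycles and the boundaries, and replace one flag at a time. The first replacement moves only deaths, the second moves only births, and the same dimension count controls both. The result is an explicit matching that serves all Wasserstein exponents. We also recover the cellular stability theorem and determine the optimal constant in the MCF bound.
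\end{abstract}

\section{Introduction}

Many clustering methods return one partition for each value of a scale parameter, and these partitions need not be nested. To study such output with persistent homology, \citet{SB} introduced the \emph{Multiscale Clustering Filtration} (MCF). Their main theorem, which justifies comparing clusterings through the persistence diagram (PD) of the MCF, is that the PD is stable under perturbations of the sequence of partitions.

Their proof consists of a short count of tuples and a citation of the cellular Wasserstein stability theorem of \citet{ST}. The difficulty lies in the cited theorem, so a simpler proof has to replace that step. We replace it by a lemma about subspaces of a vector space, applied twice.

\subsection{Problem Definition}\label{sec:problem}

Let $X$ be a set of $N$ elements, $1\le N<\infty$. A \emph{sequence of partitions} $\theta$ assigns a partition $\theta(t)$ of $X$ to each scale $t\ge t_1$, as a right-continuous step function with finitely many steps. Its MCF $\mathcal M_\theta=(K^t_\theta)_{t\ge t_1}$ is the filtration in which $K_\theta^t$ consists of the non-empty subsets of the clusters of all $\theta(s)$ with $t_1\le s\le t$. The \emph{joint first-merge times} are
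\[
D_{\theta,k}(x_0,\dots,x_k):=\min\{t\ge t_1 : x_0,\dots,x_k \text{ lie in one cluster of }\theta(t)\},
\]
with values in $\Rb:=\R\cup\{\infty\}$. We use the conventions $\min\emptyset=\infty$ and $\infty-\infty=0$.

We recall the definition of the PD, over an arbitrary field. Let $K$ be a finite simplicial complex and $K_j$ its set of $j$-simplices. A function $f\colon K\to\R$ is \emph{monotone} if each $K_f^t:=\{\sigma:f(\sigma)\le t\}$ is a subcomplex. Fix $k\ge0$ and write $Z_f^t$ and $B_f^t$ for the spaces of $k$-cycles and $k$-boundaries of $K_f^t$. The persistent Betti numbers are
\begin{equation}\label{eq:betti}
\beta^{s,t}:=\dim Z_f^s-\dim(Z_f^s\cap B_f^t),\qquad s\le t<\infty.
\end{equation}
The PD $\Dgm_k(f)$ contains $(s,t)$, for $s<t<\infty$, and $(s,\infty)$ with respective multiplicities
\begin{equation}\label{eq:mult}
\beta^{s,t-\epsilon}-\beta^{s,t}-\beta^{s-\epsilon,t-\epsilon}+\beta^{s-\epsilon,t}
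\qquad\text{and}\qquad \beta^{s,T}-\beta^{s-\epsilon,T},
\end{equation}
where $\epsilon>0$ is small and $T$ is large. It also contains every diagonal point infinitely often. The Wasserstein distance $d_{W,q}$ is the infimum of $(\sum_p\|p-\phi(p)\|_q^q)^{1/q}$ over all bijections $\phi$ between two PDs.

Our aim is to prove the following theorem from these definitions alone.

\begin{theorem}[{\citealp[Section 2.2]{SB}}]\label{thm:main}
Let $\theta$ and $\eta$ be sequences of partitions of $X$, starting at $t_1$ and $\tilde t_1$, with the same final complex $K:=\bigcup_tK_\theta^t=\bigcup_tK_\eta^t$. Then, for all $k\ge0$ and $1\le q<\infty$,
\begin{equation}\label{eq:main}
d_{W,q}\big(\Dgm_k(\mathcal M_\theta),\Dgm_k(\mathcal M_\eta)\big)^q\le\frac1{(k+1)!}\,\|D_{\theta,k+1}-D_{\eta,k+1}\|_q^q,
\end{equation}
where the norm is taken over all tuples in $X^{k+2}$.
\end{theorem}

\subsection{Contributions and Outline}

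The whole proof is in Section~\ref{sec:proof}. We prove a lemma on three flags of subspaces (Section~\ref{sec:flags}), identify the PD with the diagram of the cycle and boundary flags (Section~\ref{sec:pd}), and apply the lemma twice to match two PDs (Section~\ref{sec:matching}). Theorem~\ref{thm:main} follows in Section~\ref{sec:mcf}. Section~\ref{sec:links} contains two by-products: the optimal constant in~\eqref{eq:main}, and the cellular stability theorem summed over all dimensions. In Section~\ref{sec:discussion} we set out which steps of the earlier proofs have been removed.

\subsection{Related Work}\label{sec:related}

The simplest earlier proof of cellular Wasserstein stability that we know is the interpolation argument of \citet[Section 4]{ST}. It builds on the vineyards of \citet{CEM}, and a streamlined version for the bottleneck distance is given by \citet{STnotes}. \citet{BjL} use the same strategy for presentations of persistence modules. Before these Wasserstein results, \citet{STY} had proved $\ell^q$ bounds for the multiset of births and for the multiset of deaths, each with its own bijection. Stability of the PD requires one bijection that serves both.

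The idea of matching barcodes in two steps, each fixing one end of every bar, comes from the induced matchings of \citet{BaL}. Their work, like the recent matrix proof of the isometry theorem by \citet{Moy}, concerns the bottleneck distance. The description of the PD through the numbers $\dim(Z^s\cap B^t)$ is also known: it is the birth-death function of \citet{MP}. See \citet{HG} and \citet{HYX} for related treatments by pairs of filtrations and by flags.

Our linear algebra is classical as well. The set $L(U)$ below is the pivot set, or Schubert symbol, of a subspace. Lemma~\ref{lem:three} is a counting form of the fact that the retraction of a building onto an apartment does not increase distances; see \citet{Cornut} and \citet[Section 3]{BE}. Its proof uses the principle of \citet{CT} that a map preserving order and mass is non-expansive. Our contribution is to combine these ideas into a direct proof of Wasserstein stability, which to our knowledge has not been done before.

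\section{A Direct Proof of the Stability of the MCF}\label{sec:proof}

\subsection{Diagrams of Pairs of Flags}\label{sec:flags}

Let $V$ be a vector space of finite dimension $n$.

\begin{definition}[Flag and diagram]
A \emph{flag} is an increasing, right-continuous family $A=(A^t)_{t\in\Rb}$ of subspaces of $V$ with $A^t=0$ for all sufficiently negative $t$ and $A^\infty=V$. A jump at $\infty$ is allowed. A pair $(a,u)$ of vectors in $\Rb^n$ is a \emph{diagram} of the pair of flags $(A,F)$ if
\begin{equation}\label{eq:diagram}
\#\{i:a_i\le s,\ u_i\le t\}=\dim(A^s\cap F^t)\qquad\text{for all }s,t\in\Rb.
\end{equation}
\end{definition}

The definition is symmetric: $(u,a)$ is then a diagram of $(F,A)$. By inclusion--exclusion, the counts~\eqref{eq:diagram} determine the multiset of points $(a_i,u_i)$, so a diagram is unique up to a permutation of the indices $i$.

The next lemma shows that diagrams exist and bounds the effect of replacing one flag.

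\begin{lemma}[Three flags]\label{lem:three}
For any flags $A,F,G$ there are $a,u,v\in\Rb^n$ such that $(a,u)$ is a diagram of $(A,F)$, $(a,v)$ is a diagram of $(A,G)$, and, for all $s,t\in\R$,
\begin{align*}
\#\{i:u_i\le s,\ v_i>t\}&\le\dim F^s/(F^s\cap G^t),\\
\#\{i:v_i\le s,\ u_i>t\}&\le\dim G^s/(G^s\cap F^t).
\end{align*}
\end{lemma}

\begin{proof}
Choose a chain $0=V_0\subset V_1\subset\dots\subset V_n=V$ with $\dim V_i=i$ that includes every $A^s$. For a subspace $U$, let
\[
L(U):=\{i: U\text{ meets }V_i\setminus V_{i-1}\}.
\]
This set grows with $U$. The dimension of $U\cap V_i$ exceeds that of $U\cap V_{i-1}$ by one if $i\in L(U)$, and by zero otherwise. Hence
\begin{equation}\label{eq:pivot}
|L(U)\cap\{1,\dots,j\}|=\dim(U\cap V_j),\qquad\text{and in particular}\quad|L(U)|=\dim U.
\end{equation}
Let $a_i$, $u_i$ and $v_i$ be the first $t\in\Rb$ at which $i$ belongs to $L(A^t)$, $L(F^t)$ and $L(G^t)$, respectively. If $A^s=V_j$, then $L(A^s)=\{1,\dots,j\}$, so~\eqref{eq:pivot} with $U=F^t$ and $U=G^t$ shows that $(a,u)$ and $(a,v)$ are diagrams. The two inequalities are instances of
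\[
|L(U)\setminus L(W)|\le|L(U)\setminus L(U\cap W)|=\dim U-\dim(U\cap W).\qedhere
\]
\end{proof}

\subsection{The PD as a Diagram of Cycles and Boundaries}\label{sec:pd}

From now on, $V$ is the space of $k$-cycles of $K$. For a monotone function $f$, we make $Z_f$ and $B_f$ into flags by setting $Z_f^\infty=B_f^\infty:=V$.

\begin{lemma}\label{lem:pd}
If $(b,d)$ is a diagram of $(Z_f,B_f)$, then the points $(b_i,d_i)$ are the off-diagonal points of $\Dgm_k(f)$, with their multiplicities, together with some diagonal points.
\end{lemma}

\begin{proof}
By~\eqref{eq:diagram}, $\#\{i:b_i\le s\}=\dim Z_f^s$ and $\#\{i:d_i\le t\}=\dim B_f^t$. As $Z_f^s=V$ for large real $s$, every $b_i$ is finite. As $B_f^t\subseteq Z_f^t$, the sets $\{i:b_i\le t,\ d_i\le t\}$ and $\{i:d_i\le t\}$ have the same size for every $t$, so $b_i\le d_i$. Finally, \eqref{eq:betti} and~\eqref{eq:diagram} give $\beta^{s,t}=\#\{i:b_i\le s,\ d_i>t\}$. The expressions~\eqref{eq:mult} therefore count the indices $i$ with $(b_i,d_i)=(s,t)$ and $(b_i,d_i)=(s,\infty)$.
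\end{proof}

\subsection{Matching Two PDs}\label{sec:matching}

We now pass from one monotone function to another by replacing first the boundaries and then the cycles.

\begin{proposition}\label{prop:matching}
For monotone $f,g\colon K\to\R$ there are diagrams $(b,d)$ of $(Z_f,B_f)$ and $(\tilde b,\tilde d)$ of $(Z_g,B_g)$ such that, for all $1\le q<\infty$,
\begin{equation}\label{eq:separate}
\|b-\tilde b\|_q^q\le\sum_{\sigma\in K_k}|f(\sigma)-g(\sigma)|^q,\qquad
\|d-\tilde d\|_q^q\le\sum_{\sigma\in K_{k+1}}|f(\sigma)-g(\sigma)|^q.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:three} with $(A,F,G)=(Z_f,B_f,B_g)$, and again with $(A,F,G)=(B_g,Z_f,Z_g)$. Both applications produce a diagram of $(Z_f,B_g)$. After permuting the indices in the second so that these two diagrams agree, we have
\[
(b,d)\ \text{for}\ (Z_f,B_f),\qquad (b,\tilde d)\ \text{for}\ (Z_f,B_g),\qquad(\tilde b,\tilde d)\ \text{for}\ (Z_g,B_g).
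\]

Fix $s,t\in\R$ and let $E_j:=\{\sigma\in K_j:f(\sigma)\le s,\ g(\sigma)>t\}$. A cycle in $Z_f^s$ lies in $Z_g^t$ as soon as its coefficients on $E_k$ vanish. The space $B_f^s$ is spanned by the $\partial\sigma$ with $\sigma\in K_{k+1}$ and $f(\sigma)\le s$, and those with $\sigma\notin E_{k+1}$ lie in $B_g^t$. So Lemma~\ref{lem:three} gives
\begin{equation}\label{eq:crossing}
\begin{aligned}
\#\{i:b_i\le s,\ \tilde b_i>t\}&\le\dim Z_f^s/(Z_f^s\cap Z_g^t)\le|E_k|,\\
\#\{i:d_i\le s,\ \tilde d_i>t\}&\le\dim B_f^s/(B_f^s\cap B_g^t)\le|E_{k+1}|.
\end{aligned}
\end{equation}

Write $z_+:=\max(z,0)$. For $q>1$ and $x,y\in\Rb$, direct integration gives
\[
(y-x)_+^q=\iint_{x\le s<t<y}q(q-1)(t-s)^{q-2}\,ds\,dt.
\]
Integrating~\eqref{eq:crossing} over $s<t$ against this weight, we obtain
\[
\sum_i(\tilde b_i-b_i)_+^q\le\sum_{\sigma\in K_k}\big(g(\sigma)-f(\sigma)\big)_+^q,\qquad
\sum_i(\tilde d_i-d_i)_+^q\le\sum_{\sigma\in K_{k+1}}\big(g(\sigma)-f(\sigma)\big)_+^q.
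\]
The second inequality of Lemma~\ref{lem:three} gives the same bounds with $(f,b,d)$ and $(g,\tilde b,\tilde d)$ exchanged. Adding them proves~\eqref{eq:separate} for $q>1$. The diagrams do not depend on $q$, so the case $q=1$ follows by letting $q\downarrow1$.
\end{proof}

\subsection{Stability of the MCF}\label{sec:mcf}

It remains to count tuples, as \citet{SB} do.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\sigma\in K$, let $f(\sigma)$ and $g(\sigma)$ be the first scales at which $\sigma$ lies in a cluster of $\theta$ and of $\eta$. The sublevel sets of $f$ and $g$ are the two MCFs. Take the diagrams of Proposition~\ref{prop:matching}, match $(b_i,d_i)$ with $(\tilde b_i,\tilde d_i)$, and match the remaining diagonal points with themselves. By Lemma~\ref{lem:pd}, this is a bijection between the PDs. Hence
\begin{equation}\label{eq:cellular}
d_{W,q}\big(\Dgm_k(f),\Dgm_k(g)\big)^q\le\|b-\tilde b\|_q^q+\|d-\tilde d\|_q^q\le\sum_{\sigma\in K_k\cup K_{k+1}}|f(\sigma)-g(\sigma)|^q.
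\end{equation}
A tuple in $X^{k+2}$ whose set of entries is $\sigma\in K$ contributes $|f(\sigma)-g(\sigma)|^q$ to $\|D_{\theta,k+1}-D_{\eta,k+1}\|_q^q$. There are $(k+2)!$ such tuples if $\sigma\in K_{k+1}$, and $\binom{k+2}2(k+1)!$ if $\sigma\in K_k$. Both numbers are at least $(k+1)!$, and~\eqref{eq:main} follows.
\end{proof}

We illustrate the matching on the running example of \citet{SB}.

\begin{example}\label{ex:running}
Let $X=\{x_1,x_2,x_3\}$, and let both sequences start with singletons at $t=0$. In $\theta$, the only non-singleton cluster at $t=1,2,3,4$ is $\{x_1,x_2\}$, $\{x_2,x_3\}$, $\{x_1,x_3\}$ and $X$, respectively. In $\eta$, all three points merge at $t=2$. For $k=1$, the space $V$ is a line, and the flags $Z_f,B_f,Z_g,B_g$ jump at $3,4,2,2$. The two steps of the matching are
\[
(3,4)\longmapsto(3,2)\longmapsto(2,2).
\]
The middle point lies below the diagonal, so it is not in the PD of any filtration. Working with arbitrary pairs of flags is what allows us to move all deaths before moving any birth.
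\end{example}

\begin{remark}
Ties and infinite bars need no separate treatment. In particular, the finiteness of the bound~\eqref{eq:separate} shows that $d_i=\infty$ exactly when $\tilde d_i=\infty$. Since the matching is independent of $q$, taking $q$-th roots in~\eqref{eq:separate} and letting $q\to\infty$ also bounds the bottleneck distance by $\|D_{\theta,k+1}-D_{\eta,k+1}\|_\infty$.
\end{remark}

\section{Links to Other Stability Bounds}\label{sec:links}

\subsection{The Optimal Constant for the MCF}

The first part of the next corollary is the sharpened 0-dimensional bound of \citet{SB}. The second improves their constant in higher dimensions. This gain comes from the count of tuples and does not depend on how~\eqref{eq:cellular} is proved.

\begin{corollary}\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item For $k=0$, the left side of~\eqref{eq:main} is at most $\frac12\big(N|t_1-\tilde t_1|^q+\|D_{\theta,1}-D_{\eta,1}\|_q^q\big)$.
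\item For every $q$, the smallest constant that can replace $1/(k+1)!$ in~\eqref{eq:main}, for all $X$, $\theta$ and $\eta$, is $1$ if $k=0$ and $1/(k+2)!$ if $k\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{appx:sharp}.
\end{proof}

\subsection{Cellular Stability across All Dimensions}

Summing~\eqref{eq:cellular} over $k$ would count simplices twice. The rank--nullity theorem removes this loss, and we recover the cellular stability theorem in full.

\begin{corollary}[{\citealp[Section 4]{ST}}]\label{cor:all}
For monotone functions $f,g$ on the cells of a finite CW complex $K$ and for $1\le q<\infty$,
\[
\sum_{k\ge0}d_{W,q}\big(\Dgm_k(f),\Dgm_k(g)\big)^q\le\sum_{\sigma\in K}|f(\sigma)-g(\sigma)|^q.
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{appx:all}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison to the Interpolation Proof}

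Starting from the definitions in Section~\ref{sec:problem}, the interpolation proof of~\eqref{eq:cellular} has four stages \citep{ST,STnotes}.
\begin{enumerate}
\item One shows that a total order refining the filtration yields a pairing of simplices, that the pairing depends only on this order, and that it computes the PD however ties are broken.
\item One cuts the segment from $f$ to $g$ at the parameters where two simplices change order. There can be quadratically many in $|K|$.
\item One bounds the distance across each piece, including its endpoints, where values are tied and the pairing may switch.
\item One joins the pieces with the triangle inequality for $d_{W,q}$.
\end{enumerate}
That argument is short once the first stage and the triangle inequality are granted. The proof in Section~\ref{sec:proof} assumes neither. The first stage is replaced by the count~\eqref{eq:pivot} and Lemma~\ref{lem:pd}, and no simplex is ever assigned to a point of the PD. The same count already contains the comparison of $f$ with $g$, however far apart they are, so the second and third stages disappear. The fourth disappears because our two steps move different coordinates, so that their costs add exactly. The one ingredient we add is an elementary integral.

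The argument also gives more information about the matching. The bounds~\eqref{eq:separate} control births and deaths separately. The bounds~\eqref{eq:crossing} hold scale by scale: no more births move across an interval than $k$-simplices do, and no more deaths than $(k+1)$-simplices.

\subsection{Comparison to Algebraic Proofs}

Induced matchings \citep{BaL} and the algebraic Wasserstein theory of \citet[Section 8]{ST} apply to persistence modules that need not come from a finite complex, and in this respect they are more general. They work with interval decompositions and with kernels, images and cokernels of morphisms of modules. For two filtrations of one finite complex, all the relevant spaces lie in the single cycle space $V$, and intersections of subspaces suffice.

\section{Conclusion and Future Work}

We have derived the stability of the MCF, for every dimension, exponent and coefficient field, from the fact that the pivot set of a subspace grows with the subspace and has size equal to its dimension. Our argument uses the common final complex to place all four flags in one vector space. It would be useful to find an analogue of~\eqref{eq:crossing} for clusterings of different sets, where no common cycle space is given.

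\appendix

\section{Proofs for Section~\ref{sec:links}}

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{appx:sharp}

For $k=0$, all vertices have $f=t_1$ and $g=\tilde t_1$, and each edge corresponds to two ordered pairs. Therefore
\[
\|D_{\theta,1}-D_{\eta,1}\|_q^q=N|t_1-\tilde t_1|^q+2\sum_{\sigma\in K_1}|f(\sigma)-g(\sigma)|^q,
\]
and the first part follows from~\eqref{eq:cellular}. For $k\ge1$ we have $\binom{k+2}2\ge k+2$, so both tuple counts in the proof of Theorem~\ref{thm:main} are at least $(k+2)!$. The stated constants are thus valid, and it remains to show that they are attained.

For $k=0$, let $X$ have two elements. Let $\theta$ and $\eta$ start with singletons at $0$ and $1$, respectively, and let both merge the two elements at $3$. The off-diagonal points are $(0,3),(0,\infty)$ for $\theta$ and $(1,3),(1,\infty)$ for $\eta$. Each of the first two is at distance at least $1$ from every point of the PD of $\eta$, including the diagonal. Hence $d_{W,q}^q=2=\|D_{\theta,1}-D_{\eta,1}\|_q^q$.

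For $k\ge1$, let $X=\{x_0,\dots,x_{k+1}\}$. Let both sequences take the value $\{\{x_m\},X\setminus\{x_m\}\}$ at the scales $m=0,\dots,k+1$. After that, let $\theta$ change to $\{X\}$ at $k+3$, and let $\eta$ do so at $k+4$. Before scale $k+1$, the complex is a cone with apex $x_{k+1}$, possibly together with an isolated vertex. At $k+1$ it becomes the boundary of the simplex $X$. So the only off-diagonal points in dimension $k$ are $(k+1,k+3)$ for $\theta$ and $(k+1,k+4)$ for $\eta$. They are at distance $1$ from each other and at least $1$ from the diagonal, so $d_{W,q}=1$. The merge times differ by $1$ on the $(k+2)!$ tuples with distinct entries and agree on all others. \qed

\subsection{Proof of Corollary~\ref{cor:all}}\label{appx:all}

Sections~\ref{sec:pd} and~\ref{sec:matching} apply unchanged to cellular chains. Let $b^{(k)},d^{(k)},\tilde b^{(k)},\tilde d^{(k)}$ be the vectors constructed there in dimension $k$. Fix $j$, $s$ and $t$, and let $P\supseteq Q$ be the spaces of $j$-chains of $K_f^s$ and of $K_f^s\cap K_g^t$. By rank--nullity,
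\[
|E_j|=\dim P/Q=\dim\frac{P\cap\ker\partial}{Q\cap\ker\partial}+\dim\frac{\partial P}{\partial Q}.
\]
The first summand is $\dim Z_f^s/(Z_f^s\cap Z_g^t)$ in dimension $j$. The second is at least $\dim B_f^s/(B_f^s\cap B_g^t)$ in dimension $j-1$, because $\partial P=B_f^s$ and $\partial Q\subseteq B_f^s\cap B_g^t$. So $|E_j|$ bounds the sum of the birth count in dimension $j$ and the death count in dimension $j-1$ from~\eqref{eq:crossing}. Integrating and exchanging $f$ and $g$ as in Proposition~\ref{prop:matching} gives
\[
\|b^{(j)}-\tilde b^{(j)}\|_q^q+\|d^{(j-1)}-\tilde d^{(j-1)}\|_q^q\le\sum_{\sigma\in K_j}|f(\sigma)-g(\sigma)|^q,
\]
where the second term is absent for $j=0$. Summing over $j$ and using the first inequality of~\eqref{eq:cellular} completes the proof. \qed

\end{document}
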